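# Ordering the Terminal Sets in Cut Formulations for the Steiner Forest Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The two cut-based Steiner forest formulations of Schmidt, Zey and Margot depend on a *labelling*: an order of the terminal sets and a root in each set. We ask how strong their linear programming relaxations become if the labelling is chosen optimally. The choice matters, since it can turn an instance with gap close to 3/2 into one on which the stronger relaxation is exact. Nevertheless, we construct weighted planar instances of treewidth at most three on which the gap of this relaxation approaches at least 3/2 under *every* labelling. They also extend the lower bound of 3/2 for the bidirected cut relaxation Forest-BCR to planar graphs. For the smaller formulation we determine the integrality gap exactly: it is 2, even under the best labelling. We further show that finding a best labelling for the stronger relaxation is APX-hard. As a complement, we prove the conjecture of Schmidt, Zey and Margot that the relaxation of Magnanti and Raghavan is stronger than their smaller one.

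**2012 ACM Subject Classification** Mathematics of computing → Combinatorial optimization

**Keywords and phrases** Steiner forest, integrality gap, symmetry breaking, planar graphs

## 1 Introduction

In the Steiner forest problem, several sets of terminals in a weighted graph must each be connected at minimum total cost. Different sets may share a tree, and a formulation that orients the edges has to decide where a shared tree is rooted. Magnanti and Raghavan [12] number the terminal sets, fix a root in each of them, and root every tree at the first set that it contains. Schmidt, Zey and Margot [13] turn this rule into two tractable linear programming (LP) relaxations. The strengthened relaxation $\mathfrak L^{sedc}$ has one layer of arc variables for each terminal set. The smaller relaxation $\mathfrak L^{edc}$ has a single layer.

The order and the roots, which together we call a *labelling*, are not part of the problem. A solver may choose them freely, whereas a lower bound on the integrality gap needs only one bad choice. Indeed, Section 2 shows an instance whose gap is close to 3/2 if one particular set comes last, and whose LP bound is exact if that set comes first. This raises a natural question: *how strong are the relaxations under the best labelling, and can that labelling be found?*

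| relaxation | labelling | previous lower bound | this paper | upper bound |
|---|---|---|---|---|
| $\mathfrak L^{sedc}$ | worst | 3/2 [14] | 3/2 on planar graphs | $2-1/115000$ [2] |
| $\mathfrak L^{sedc}$ | best | 6/5 [15] | 3/2 on planar graphs | $2-1/115000$ [2] |
| $\mathfrak L^{edc}$ | worst | 3/2 [14] | 2 | 2 [1, 9] |
| $\mathfrak L^{edc}$ | best | 6/5 [15] | 2 | 2 [1, 9] |

■ **Figure 1** Integrality gaps, compared with the best earlier bounds that we are aware of. The bound 6/5 comes from instances with a single terminal set.

**Our contribution.** We show that no labelling rule, however expensive, brings the integrality gap of $\mathfrak L^{sedc}$ below 3/2 (Theorem 4). Our instances are weighted and planar, have treewidth at most three, and consist of disjoint terminal pairs without any Steiner nodes. Their simplest version gives 4/3 on outerplanar graphs with unit costs. For comparison, with a single terminal set the directed cut relaxation is exact both in the absence of Steiner nodes [6] and on series-parallel graphs [8].

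Next, we exhibit unit cost instances on which choosing a labelling amounts to choosing a vertex cover. It follows that optimizing the labelling for $\mathfrak L^{sedc}$ is APX-hard, although the instances themselves can be solved by a matching algorithm (Theorem 7).

For $\mathfrak L^{edc}$ our answer is tight. There are unit cost instances on which, under every labelling, $\mathfrak L^{edc}$ gives about half the optimum while $\mathfrak L^{sedc}$ is almost exact (Theorem 8). Merging the layers can thus lose everything that was gained over the undirected cut relaxation. Finally, we prove the conjecture from [13] that the relaxation $\mathfrak L^{mr}$ of [12] is stronger than $\mathfrak L^{edc}$ under the same labelling (Theorem 9).

**Related work.** The paper [13] speaks of an integrality gap of 2 for its formulations, but gives no instances that attain it. Its journal version [14] proves a lower bound of 3/2. Byrka, Grandoni and Traub [4] study Forest-BCR, a relaxation without a labelling in which every node may serve as a root, and prove a lower bound of 3/2 for it. Lu and An [11] and Alimi, Byrka and Łukasiewicz [2] show that its gap is less than 2. Every point of $\mathfrak L^{sedc}$ yields a point of Forest-BCR of no larger cost [2, Section 1.1], so these upper bounds apply to $\mathfrak L^{sedc}$. We do not raise the constant 3/2 for these two relaxations. What is new is that it holds for all labellings and on planar graphs of bounded treewidth.

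Vicari [15] gives the lower bound of 6/5 for a single terminal set. The role of an ordering has also been studied for the representatives formulation of vertex coloring [5]. Recursively replacing edges by a gadget with two paths, as we do in Section 3, is an idea familiar from the diamond graphs of Imase and Waxman [10].

**Notation.** We mostly follow [13]. The graph $G=(V,E)$ is simple, has $n$ nodes, and has edge costs $c\ge 0$. The set $A$ contains both orientations of each edge. For $S\subseteq V$, we write $\delta(S)$ for the edges crossing $S$, and $\delta^+(S)$ and $\delta^-(S)$ for the arcs leaving and entering $S$. We abbreviate $x(I)=\sum_{i\in I}x_i$.

**The Steiner forest problem.** An instance has $K$ disjoint terminal sets with at least two nodes each. All other nodes are *Steiner nodes*. A forest is feasible if it connects each terminal set, and $\mathrm{OPT}$ is the minimum cost of a feasible forest. A labelling $\pi$ numbers the sets as $T^1,\dots,T^K$ and picks roots $r^k\in T^k$. We put $\tau(t)=k$ for $t\in T^k$. The minima of $c^Tx$ over the two relaxations are denoted by $\mathrm{LP}^{sedc}_\pi$ and $\mathrm{LP}^{edc}_\pi$. Both are at most $\mathrm{OPT}$ [13].

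## 2 How the labelling enters the linear programming relaxation

The relaxation $\mathfrak L^{sedc}$ has edge variables $x$, arc variables $y,y^1,\dots,y^K$, and variables $z_{k\ell}$ for $k\le\ell$ that assign $T^\ell$ to the root $r^k$. All variables lie in $[0,1]$, and the constraints are

$$
\begin{aligned}
y^k(\delta^+(S))&\ge z_{k\ell} &&\text{for } k\le \ell \text{ and } S \text{ with } r^k\in S,\ T^\ell\not\subseteq S, &&\text{(1a)}\\
\textstyle\sum_{k\le \ell} z_{k\ell}&=1 &&\text{for all } \ell, &&\text{(1b)}\\
z_{kk}&\ge z_{k\ell} &&\text{for } k<\ell, &&\text{(1c)}\\
y_{ij}&\ge \textstyle\sum_k y^k_{ij} &&\text{for } (i,j)\in A, &&\text{(1d)}\\
y_{ij}+y_{ji}&\le x_{ij} &&\text{for } \{i,j\}\in E, &&\text{(1e)}\\
y(\delta^-(v))&\le 1 &&\text{for } v\in V, &&\text{(1f)}\\
y^k(\delta^-(t))&=0 &&\text{for terminals } t \text{ with } \tau(t)<k. &&\text{(1g)}
\end{aligned}
$$

We build fractional solutions from random trees. A *bundle* is a probability distribution on subtrees of $G$ in which, for each terminal set, all nodes of the set appear with the same probability. We call this probability the *share* of the set. The nodes of a set need not appear together, and this is the source of the gap. A bundle is *admissible* for $\pi$ if the first set with a positive share has share 1. Its cost is the expected cost of its tree.

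► **Lemma 1.** *Consider an instance without Steiner nodes. Suppose that bundles admissible for $\pi$ are given nonnegative weights such that the weighted shares of each terminal set sum to 1. Then $\mathrm{LP}^{sedc}_\pi$ is at most the weighted sum of their costs.*

**Proof.** For each $k$, take the bundles whose first set with a positive share is $T^k$. All their trees contain $r^k$, and we orient them away from it. Let $y^k$ be the weighted sum of their expected incidence vectors, and let $z_{k\ell}$ be the weighted sum of their shares of $T^\ell$. Define $y$ and $x$ by equality in (1d) and (1e).

A tree that contains $r^k\in S$ and a terminal $t\notin S$ has an arc in $\delta^+(S)$, which gives (1a). Constraint (1b) is the hypothesis, and (1c) and (1g) follow from admissibility. Finally, the trees that contain any given node have total weight 1. Each of them enters the node at most once and uses each incident edge at most once. This gives (1f) and the upper bounds on the variables. ◀

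Lower bounds on the LP value come from counting indegrees.

► **Lemma 2.** *Consider a unit cost instance without Steiner nodes. Let $C_\pi$ be the set of all $k$ such that $r^k$ has a neighbor in $T^k\cup\dots\cup T^K$. Then:*

1. *$\mathrm{LP}^{sedc}_\pi\ge n-|C_\pi|$.*
2. *If every $T^k$ has a node at distance at least $g$ from $r^k$, then $\mathrm{LP}^{sedc}_\pi\ge gn/(g+1)$.*

**Proof.** By (1d) and (1e), we have $x(E)\ge\sum_k\sum_v y^k(\delta^-(v))$. A term with $\tau(v)\ge k$ and $v\ne r^k$ is at least $z_{k\tau(v)}$, by (1a) for $S=V\setminus\{v\}$. By (1b), these terms sum to at least $n-Z$, where $Z=\sum_k z_{kk}$.

If $k\notin C_\pi$, then the arcs leaving $r^k$ carry at least $z_{kk}$ in layer $k$. They end in nodes with $\tau(v)<k$, so they have not been counted yet. Hence $x(E)\ge n-\sum_{k\in C_\pi}z_{kk}$, which proves the first claim.

For the second claim, apply (1a) to the balls of radius $0,\dots,g-1$ around $r^k$. Their outgoing cuts are disjoint, so $y^k(A)\ge gz_{kk}$. Thus $x(E)\ge\max\{n-Z,\,gZ\}\ge gn/(g+1)$. ◀

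As an example, take one terminal set $W$ with $q\ge2$ nodes and $q$ terminal pairs. Join every node of $W$ to every node outside $W$ by a unit cost edge. This instance is not new: to our recollection it is, up to edges of cost zero, the one behind the bounds of 3/2 in [4, 14]. Every feasible forest is a spanning tree, so $\mathrm{OPT}=3q-1$.

If $W$ comes last, connect each pair through a uniformly random node of $W$. These $q$ bundles are admissible and each gives $W$ the share $1/q$, so the LP bound is at most $2q$. If $W$ comes first, then $C_\pi=\{1\}$ and the LP bound is $3q-1$. The entire gap of this instance is due to the labelling.

## 3 Planar instances with a gap under every labelling

In the example, a bundle becomes expensive once the share of $W$ has to be raised to 1. We therefore look for instances in which *any one* share of a bundle can be raised to 1 at negligible cost.

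```
        a1 ---- a2 ---- ... ---- am
      /  |       |                |  \
     s   |       |                |   t
      \  |       |                |  /
        b1 ---- b2 ---- ... ---- bm
```

■ **Figure 2** The ladder of a pair $\{s,t\}$, whose own chord is not drawn. Each rung is the chord of a new pair, which in turn receives a ladder.

For $m,h\ge1$ we define an instance $I(m,h)$. Each terminal set is a pair $P$ with a *level* and a *length* $\lambda_P$. Its two nodes are joined by an edge of cost $\lambda_P$, the *chord* of $P$. We start with one pair of level 0 and length 1. For each pair $P=\{s,t\}$ of level $i<h$ we add:

- two paths $s,a_1,\dots,a_m,t$ and $s,b_1,\dots,b_m,t$ with new inner nodes, the *rails* of $P$, whose edges cost $\lambda_P/(m+1)$ each;
- the pairs $\{a_j,b_j\}$ for $j=1,\dots,m$ with their chords. These *children* of $P$ have level $i+1$ and length $\lambda_P/(m+1)$.

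Every node lies in exactly one pair and has degree at most five. The rails of $P$, together with the chords of $P$ and of its children, form a planar graph. Deleting $s$ makes it outerplanar, so its treewidth is at most three. The whole graph arises by gluing such graphs along single edges, which preserves both planarity and the bound on the treewidth.

We first show that it is optimal to buy all chords. Let $\Lambda=\sum_P\lambda_P$.

► **Lemma 3.** *The instance $I(m,h)$ has $\mathrm{OPT}=\Lambda$.*

**Proof.** The chords form a feasible forest of cost $\Lambda$. For the lower bound, let $G_P$ consist of the chords and rails of $P$ and of all its descendants. Let $\Lambda_P$ be the total length of the proper descendants of $P$. Call $F\subseteq E(G_P)$ *good for* $P=\{s,t\}$ if $F\cup\{st\}$ connects every proper descendant of $P$. We claim that every good $F$ satisfies

$$c(F)\ge\Lambda_P,\qquad\text{and}\qquad c(F)\ge\Lambda_P+\lambda_P\ \text{ if $F$ connects $P$.}$$

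For the pair of level 0, the second inequality proves the lemma.

The claim is clear at level $h$, and we proceed upwards by induction. We may assume that $F$ does not contain the chord $st$. Otherwise, $F\setminus\{st\}$ is good as well, and the first inequality for it gives both inequalities for $F$.

For a child $Q$, let $F_Q=F\cap E(G_Q)$. Since $G_Q$ meets the rest of the graph only in the two nodes of $Q$, the set $F_Q$ is good for $Q$. Let $J$ be the number of children $Q$ that are not connected by $F_Q$, and let $R$ be the set of edges of $F$ on the rails of $P$. By induction,

$$c(F)\ge\Lambda_P+\frac{\lambda_P}{m+1}\,\bigl(|R|-J\bigr).\tag{2}$$

Let $L$ be the graph on the $2m+2$ rail nodes whose edges are $R$ and the chords of the $m-J$ children $Q$ that are connected by $F_Q$. Two rail nodes are connected in $L$ if and only if they are connected in $F$.

The graph $L+st$ connects $P$ and each child, so it has at most $m+1$ components. It therefore has at least $m+1$ edges, that is, $|R|+(m-J)+1\ge m+1$. Hence $|R|\ge J$, and (2) gives the first inequality.

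If $F$ connects $P$, then $L$ itself connects $P$ and each child. An $s$-$t$-path in $L$ meets every child, so $L$ is connected. Thus $|R|+(m-J)\ge2m+1$, and (2) gives the second inequality. ◀

The relaxation can do better. A pair that routes $\mu$ units along its two rails serves each of its children to the extent $\mu/2$ for free. The children then need to route only $1-\mu/2$ units themselves. Over many levels this amount approaches the fixed point $2/3$.

► **Theorem 4.** *For every labelling $\pi$ of $I(m,h)$,*

$$\mathrm{LP}^{sedc}_\pi\le\frac{2m+4}{3m+2}\cdot\frac{2h+3}{2h+2}\cdot\mathrm{OPT}.$$

*Hence, even under the best labelling, $\mathfrak L^{sedc}$ has integrality gap at least $3/2$ on weighted planar graphs of treewidth at most three.*

**Proof.** We define one bundle for each pair $P$.

- If $P$ has level $h$, the tree is the chord of $P$.
- If $P$ has children and precedes all of them, the tree is one of the two rails, chosen uniformly at random. Then $P$ has share 1 and each child has share $1/2$.
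- Otherwise, let $Q$ be the child that comes first in $\pi$. The tree is a uniformly random rail together with the chord of $Q$. Then $P$ and $Q$ have share 1, and the other children have share $1/2$.

In each case the bundle is admissible and costs at most $\frac{m+2}{m+1}\lambda_P$.

The bundle of $P$ receives a weight $\mu_P$, defined from the top down. The pair of level 0 has weight 1. If a child $Q$ has share $w$ in the bundle of its parent $P$, we set $\mu_Q=1-w\mu_P$. Then $0\le\mu_Q\le1-\mu_P/2$. A pair occurs only in its own bundle and in that of its parent, so its weighted shares sum to 1. Lemma 1 yields

$$\mathrm{LP}^{sedc}_\pi\le\frac{m+2}{m+1}\,M,\qquad\text{where } M=\sum_P\mu_P\lambda_P.$$

Put $\rho=m/(m+1)$. The children of $P$ have total length $\rho\lambda_P$, so level $i$ has total length $\rho^i$ and $\Lambda=\sum_{i=0}^h\rho^i$. Let $M_i$ be the contribution of level $i$ to $M$. Then $M_0=1$ and

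$$M_{i+1}+\tfrac{\rho}{2}M_i\le\rho^{i+1}\qquad\text{for }0\le i<h.$$

Summing these relations gives $M+\frac\rho2(M-M_h)\le\Lambda$. Since $M_h\le\rho^h\le\Lambda/(h+1)$, we obtain

$$\frac{3m+2}{2m+2}\,M=\Bigl(1+\frac\rho2\Bigr)M\le\frac{2h+3}{2h+2}\,\Lambda .$$

The bound now follows from Lemma 3. Its factor tends to $2/3$ as $m$ and $h$ grow. ◀

In this solution, each layer $y^k$ is $z_{kk}$ times a convex combination of arborescences that are rooted at $r^k$ and span $T^k$. The gap therefore persists if we add to each layer all valid inequalities for such arborescences, with right-hand sides scaled by $z_{kk}$.

► **Corollary 5.** *Even under the best labelling, $\mathfrak L^{sedc}$ has integrality gap at least $4/3$ on outerplanar graphs with unit costs. This bound and the bound $3/2$ of Theorem 4 also hold for $\mathfrak L^{mr}$ under the best labelling, and for Forest-BCR.*

**Proof.** Delete the chord of level 0 from $I(m,1)$ and multiply the costs by $m+1$. This leaves the outerplanar graph of Figure 2 with unit costs. By Lemma 3, its optimum is at least $2m+1$. The bundles above do not use the deleted chord. Their weighted cost is either $(m+1)+m/2$ or $(m+2)+(m-1)/2$, and so at most $(3m+3)/2$. The resulting ratio tends to $4/3$.

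Neither $\mathfrak L^{mr}$ [13, Theorem 3] nor Forest-BCR [2, Section 1.1] gives a larger bound than $\mathfrak L^{sedc}$, which proves the second statement. ◀

## 4 The complexity of choosing a labelling

Although the best labelling does not remove the gap, it may still help on a given instance. We now show that it is hard to find.

Let $H$ be a graph with $K$ nodes, none of them isolated, and maximum degree $\Delta$. For $q\ge\max\{2,\Delta\}$, we obtain the instance $H[q]$ as follows. Each node of $H$ becomes a terminal set of $q$ pairwise nonadjacent nodes. Each edge of $H$ becomes a complete bipartite graph with unit costs between the two sets. Thus $n=qK$.

A labelling orders the nodes of $H$, and $C_\pi$ consists of the nodes that have a later neighbor. It contains the earlier end of every edge, so it is a vertex cover. Let $\mathrm{vc}(H)$ be the size of a minimum vertex cover and $\nu(H)$ the size of a maximum matching.

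► **Lemma 6.** *The instance $H[q]$ has $\mathrm{OPT}=n-\nu(H)$, and every labelling satisfies*

$$n-|C_\pi|\ \le\ \mathrm{LP}^{sedc}_\pi\ \le\ n-|C_\pi|+K/q .$$

**Proof.** A feasible forest with $p$ components costs $n-p$. Such a forest exists if and only if the nodes of $H$ can be partitioned into $p$ connected parts with at least two nodes each. Choosing one edge in each part shows $p\le\nu(H)$. Conversely, we obtain $\nu(H)$ parts from a maximum matching by attaching each unmatched node to a matched neighbor.

The lower bound on the LP value is Lemma 2. For the upper bound, choose a later neighbor $p(k)$ for each $k\in C_\pi$. Bundle $k$ is the star that joins a uniformly random node of $T^{p(k)}$ to all of $T^k$. It is admissible and gives $T^{p(k)}$ the share $1/q$. In increasing order of $k\in C_\pi$, define the weights

$$\mu_k=1-\frac1q\sum_{j:\,p(j)=k}\mu_j .$$

They lie in $[0,1]$ because $q\ge\Delta$. The weighted shares of $T^k$ now sum to 1 for each $k\in C_\pi$.

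Consider $\ell\notin C_\pi$. Its weighted shares sum to at most $\Delta/q\le1$. Choose a neighbor $k$ of $\ell$. Then $k<\ell$ and $k\in C_\pi$. Bundle $k$ and the bundles $j$ with $p(j)=k$ have total weight at least 1, and each of their trees contains a node of $T^k$. In these bundles, independently with probability $\theta_\ell$, attach all missing nodes of $T^\ell$ to such a node.

The bundles remain admissible, and only the shares of $T^\ell$ change. Their weighted sum is continuous in $\theta_\ell$ and is at least 1 for $\theta_\ell=1$. We can therefore make it equal to 1, and we do so for every $\ell\notin C_\pi$.

Each tree has one edge fewer than it has nodes, and each node is covered with total weight 1. The weighted cost is thus $n-\sum_k\mu_k$. Since $\sum_{k\in C_\pi}(1-\mu_k)\le K/q$, Lemma 1 completes the proof. ◀

► **Theorem 7.** *There is a constant $\eta>0$ such that it is NP-hard to find a labelling $\pi$ with $\mathrm{LP}^{sedc}_\pi\ge(1-\eta)\max_\sigma\mathrm{LP}^{sedc}_\sigma$. This holds on unit cost instances without Steiner nodes whose integer optimum can be computed in polynomial time.*

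**Proof.** For some $\gamma>0$, it is NP-hard to approximate minimum vertex cover in cubic graphs within $1+\gamma$ [3]. Fix an integer $q\ge\max\{3,4/\gamma\}$, put $\eta=1/q^2$, and let $H$ be cubic.

If $\sigma$ puts a minimum vertex cover first, then $C_\sigma$ is contained in that cover. The best LP bound for $H[q]$ is therefore at least $n-\mathrm{vc}(H)$. By Lemma 6, a labelling $\pi$ as in the theorem satisfies

$$n-|C_\pi|+K/q\ \ge\ n-\mathrm{vc}(H)-\eta n\ =\ n-\mathrm{vc}(H)-K/q .$$

A cubic graph has $\mathrm{vc}(H)\ge K/2$. Hence $C_\pi$ is a vertex cover of size at most $(1+4/q)\,\mathrm{vc}(H)\le(1+\gamma)\,\mathrm{vc}(H)$. ◀

## 5 The smaller cut-based formulation

The relaxation $\mathfrak L^{edc}$ has only the variables $x,y,z$, again in $[0,1]$. Its constraints are (1b), (1c), (1e) and

$$y(\delta^+(S))\ \ge\ z_\ell(S):=\sum_{k\le\ell:\ r^k\in S}z_{k\ell}\qquad\text{for all $\ell$ and all $S$ with } T^\ell\not\subseteq S.\tag{3}$$

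If $S$ separates two nodes of $T^\ell$, then adding (3) for $S$ and for $V\setminus S$ gives $x(\delta(S))\ge1$. So $x$ is feasible for the undirected cut relaxation, whose integrality gap is at most 2 [1, 9].

In a single layer, flows from different roots may use the same capacity. On an expander, a tiny amount of shared capacity lets every root reach its partner, whichever nodes are chosen as roots.

► **Theorem 8.** *For every $\varepsilon>0$ there is a unit cost instance, consisting of terminal pairs without Steiner nodes, such that every labelling $\pi$ satisfies*

$$\mathrm{LP}^{edc}_\pi\le(\tfrac12+\varepsilon)\,\mathrm{OPT}\qquad\text{and}\qquad\mathrm{LP}^{sedc}_\pi\ge(1-\varepsilon)\,\mathrm{OPT}.$$

*In particular, the integrality gap of $\mathfrak L^{edc}$ is exactly 2, even under the best labelling.*

**Proof.** Fix integers $d\ge36$ and $g\ge1$, and put $\eta=6/\sqrt d\le1$. By Friedman's theorem [7], there are simple $d$-regular graphs of arbitrarily large even order in which all adjacency eigenvalues except the largest have absolute value at most $3\sqrt d=\eta d/2$. Let $G$ be such a graph with $n\ge2d^g$. It is connected.

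At most $d^g$ nodes lie at distance less than $g$ from any given node. The graph that joins nodes at distance at least $g$ thus has minimum degree at least $n/2$. By Dirac's theorem it has a Hamiltonian cycle, and hence a perfect matching. We take this matching as the terminal pairs. Lemma 2 gives, for every $\pi$,

$$\frac{g}{g+1}\,n\ \le\ \mathrm{LP}^{sedc}_\pi\ \le\ \mathrm{OPT}\ <\ n.\tag{4}$$

Now fix $\pi$ and let $\mathfrak R$ be its set of $n/2$ roots. Let $e_v$ be the number of edges of $\delta(\mathfrak R)$ at the node $v$, and put $\xi_v=|1-2e_v/d|\in[0,1]$. Let $N$ be the adjacency matrix, and let $\chi$ be the vector that is $1$ on $\mathfrak R$ and $-1$ elsewhere. Then $|(N\chi)_v|=d\xi_v$. Since $\chi$ is orthogonal to the all-ones vector,

$$\sum_v\xi_v\ \le\ \frac{\sqrt n\,\|N\chi\|_2}{d}\ \le\ \frac{\eta n}{2}.$$

For each arc $(i,j)$, let $b_{ij}=2$ if $(i,j)\in\delta^+(\mathfrak R)$ and $b_{ij}=0$ otherwise. Define

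$$u_{ij}=\frac{b_{ij}+\xi_i+\xi_j}{d},\qquad y_{ij}=(1+\eta)\,u_{ij}+\frac\eta d,\qquad x_{ij}=y_{ij}+y_{ji}.$$

Then $u_{ij}\le4/d$ and $x_{ij}\le18/d\le1$. Because $2e_v/d+\xi_v\ge1$, every root $r$ has $u(\delta^+(r))\ge1$, and every other node $t$ has $u(\delta^-(t))\ge1$.

Set $z_{kk}=1$ for all $k$ and all other $z_{k\ell}=0$. It remains to check (3), which now requires $y(\delta^+(S))\ge1$ whenever $S$ contains a root $r$ but not its partner $t$. Let $s=\min\{|S|,n-|S|\}$.

- *Case $s\le4/\eta$.* If $|S|=s$, then all but at most $s$ arcs leaving $r$ lie in $\delta^+(S)$. Otherwise, the same holds for the arcs entering $t$. In both cases $u(\delta^+(S))\ge1-4s/d\ge1-16/(\eta d)\ge1-\eta/2$. Hence $y(\delta^+(S))\ge(1+\eta)(1-\eta/2)\ge1$.
- *Case $s>4/\eta$.* The eigenvalue bound gives $|\delta(S)|\ge(d-\eta d/2)\,|S|(n-|S|)/n\ge ds/4>d/\eta$. The terms $\eta/d$ alone then sum to at least 1.

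The point is therefore feasible. To bound its cost, observe that

$$u(A)=\sum_{r\in\mathfrak R}\frac{2e_r}{d}+2\sum_v\xi_v\ \le\ \frac n2+3\sum_v\xi_v\ \le\ \frac{1+3\eta}{2}\,n .$$

Thus $x(E)=(1+\eta)\,u(A)+\eta n\le(\frac12+5\eta)\,n$. Together with (4), this proves the theorem for large $d$ and $g$. ◀

### 5.1 Comparison with the flow-based formulation

Schmidt, Zey and Margot conjecture that $\mathfrak L^{mr}$ is stronger than $\mathfrak L^{edc}$ [13, Section 3.1]. To prove this, we need only the following consequences of formulation (14) in [12]. A point of $\mathfrak L^{mr}$ has, for each terminal $t$ and each $k\le\tau(t)$ with $r^k\ne t$, an $r^k$-$t$-flow $f^{kt}$ of some value $\varphi_{kt}\ge0$. These flows satisfy:

- **(a)** $\sum_k\varphi_{kt}=1$ if $t$ is not a root, and $\sum_k\varphi_{kt}\le1$ if $t$ is a root. The latter follows from the indegree constraints.
- **(b)** $\varphi_{kt}\le\varphi_{kr^\ell}$ for $k<\ell$ and $t\in T^\ell$.
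- **(c)** The values $y_{ij}=\max_t\sum_kf^{kt}_{ij}$ satisfy $y_{ij}+y_{ji}\le x_{ij}\le1$.

► **Theorem 9.** *For every instance and labelling, the projection of $\mathfrak L^{mr}$ onto the $x$ variables is contained in that of $\mathfrak L^{edc}$. The inclusion is strict on some instances.*

**Proof.** Take $y$ from (c). Put $z_{k\ell}=\varphi_{kr^\ell}$ for $k<\ell$, and define $z_{\ell\ell}$ by (1b). It is nonnegative by (a). For a terminal $t\notin S$, the definition of $y$ gives

$$y(\delta^+(S))\ge\sum_{k\le\tau(t):\ r^k\in S}\varphi_{kt}.$$

Let $T^\ell\not\subseteq S$. If $r^\ell\notin S$, then the choice $t=r^\ell$ gives (3). Otherwise, choose any $t\in T^\ell\setminus S$. By (a) and (b),

$$y(\delta^+(S))\ \ge\ 1-\sum_{k<\ell:\ r^k\notin S}\varphi_{kt}\ \ge\ 1-\sum_{k<\ell:\ r^k\notin S}z_{k\ell}\ =\ z_\ell(S).$$

So (3) holds, and only (1c) may fail.

Keep $y$ fixed. Among all $z\ge0$ that satisfy (1b) and (3), choose one that minimizes $\sum_{k\le\ell}k\,z_{k\ell}$. Suppose that $z_{k\ell}>z_{kk}$ for some $k<\ell$. The function $\psi(S)=y(\delta^+(S))-z_\ell(S)$ is submodular. Call $S$ *tight* if $T^\ell\not\subseteq S$, $r^k\notin S$ and $\psi(S)=0$. For a tight $S$ and any set $X$, constraint (3) gives $\psi(X\cap S)\ge0$, and hence $\psi(X\cup S)\le\psi(X)$. The union $U$ of all tight sets therefore has $\psi(U)\le\psi(\emptyset)=0$.

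As $r^k\notin U$, constraint (3) for $T^k$ applies to $U$ and yields

$$z_k(U)\ \le\ y(\delta^+(U))\ \le\ z_\ell(U)\ \le\ 1-z_{k\ell}\ <\ 1-z_{kk}\ =\ \sum_{j<k}z_{jk}.$$

Thus some $j<k$ has $r^j\notin U$. Move a small amount from $z_{k\ell}$ to $z_{j\ell}$. This raises $z_\ell(S)$ only if $r^j\in S$ and $r^k\notin S$. No such set is tight, so (3) remains valid, which contradicts the choice of $z$. Hence (1c) holds.

Strictness follows from instance B in [13, Figure 1], where $\mathfrak L^{mr}$ gives 3 and $\mathfrak L^{edc}$ gives 2.5. ◀

## 6 Conclusion

The labelling can change the bound of $\mathfrak L^{sedc}$ by a factor arbitrarily close to 3/2, but a best labelling is hard to find. Even the best one leaves a gap of at least 3/2 on weighted planar graphs of treewidth at most three. For $\mathfrak L^{edc}$, the gap is exactly 2 under any labelling rule. Together with [2, 11], this shows that the two formulations of [13] have different integrality gaps.

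The exact gap of $\mathfrak L^{sedc}$ remains open, as does the question of whether 4/3 is tight on outerplanar graphs. Moreover, our fractional solutions depend on the labelling. It would be interesting to know how much is gained by requiring a single vector $x$ to be feasible for several labellings at once.
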